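# Tight Bounds on the Cost of Backpropagating Through a Gaussian Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Pleiss et al. (2020) differentiate a matrix square root with a backward pass that spends $J$ matrix-vector multiplications (MVMs) and returns a short sum of outer products. When the root is used to sample $x\sim\mathcal N(0,K)$, any other unbiased gradient estimator could take its place. We determine how cheap such an estimator can be. We allow every estimator built from one exact sample and one upstream gradient, and charge vectors of the form $f(K)x$ to the forward pass. Variance is measured for an isotropic upstream gradient, relative to the optimal-transport estimator. In the worst case over all dimensions and all $K$ with condition number at most $\kappa\ge2$, the best variance factor with $r$ outer products and $J$ backward MVMs is

$$\Theta\Big(1+\frac{\log\kappa}{r}+\frac{\kappa}{(J+1)^2}\Big).$$

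The upper bound comes from an explicit, exactly unbiased estimator. The lower bound covers adaptive, randomized and nonlinear methods. When $J$ is unrestricted we determine two further quantities up to universal constants: the optimal factor for each individual $K$, and the exponentially small amount by which the worst-case factor exceeds one.

## 1 Introduction

Variational inference and Monte Carlo acquisition functions require gradients of $\mathbb E\,h(x)$, where $x\sim\mathcal N(0,K)$ and the $N\times N$ covariance depends on parameters. The usual approach writes $x=K^{1/2}b$ and backpropagates through the root.

Pleiss et al. [1] made this practical for large $N$ with contour integral quadrature (CIQ). Their backward pass has two costs. It performs $J$ MVMs with $K$, and it returns $Q$ outer products, each of which must then be contracted with the derivative of $K$. For accuracy $\varepsilon$ and condition number $\kappa$, their error analysis suggests $Q=O(\log\kappa\,\log(1/\varepsilon))$ and $J=O(\sqrt\kappa\log(\kappa/\varepsilon))$.

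Lower bounds for approximating the square root cannot show that these costs are necessary. As [1] observes, a sampler may use any rotation of $K^{1/2}$, and different rotations have different derivatives. A valid gradient estimator need not come from a root at all [2]. We therefore optimize over all single-sample, first-order estimators, using the model and the isotropic variance criterion of Sec. 2. Our contributions are as follows.

- We construct an exactly unbiased backward pass with $O(\log\kappa)$ outer products, $O(\sqrt\kappa)$ MVMs, and variance within a constant factor of the minimum. Given an exact sample, both factors of $\log(1/\varepsilon)$ disappear.
- We prove that neither cost can be reduced further in the worst case without a loss in variance, and we determine that loss up to constants for every budget (Thm. 1).
- We show that the bound on outer products holds matrix by matrix. It is governed by the number of dyadic scales occupied by the spectrum (Thm. 2).
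- For unrestricted $J$, we find the exact exponential rate at which additional outer products bring the worst-case variance down to its minimum (Thm. 3).

## 2 Background

We write $\operatorname{sym}(X)=(X+X^\top)/2$ and $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. Arithmetic is exact.

**Backward passes.** A *loss* is a smooth function $h:\mathbb R^N\to\mathbb R$ with bounded Hessian. Price's theorem [3] gives $\nabla_K\mathbb E\,h(x)=\frac12\mathbb E\,\nabla^2h(x)$. A *backward pass with budget $(r,J)$* receives

1. a sample $x\sim\mathcal N(0,K)$ and the upstream gradient $v=\nabla h(x)$;
2. every vector $f(K)x$, which covers all that a CIQ forward pass could have stored;
3. an independent random seed.

It makes at most $J$ adaptive MVMs with $K$ and performs any measurable computation. It returns

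$$\hat G=\sum_{q=1}^r\operatorname{sym}(a_qb_q^\top).$$

The backward pass of [1] has this form, with one term per quadrature point. The pass is *unbiased* if $\mathbb E\,\hat G=\frac12\mathbb E\,\nabla^2h(x)$ for every loss.

For a parameter $\theta$ with $\dot K=\partial K/\partial\theta$, the resulting estimate is $g=\langle\hat G,\dot K\rangle$. It costs $r$ products with $\dot K$.

When $J=\infty$, the pass knows $K$. The model then includes every reparameterization $x=F(K,\omega)$ that can be differentiated under the expectation and whose gradient has $r$ terms, because the pass can redraw $\omega$ conditionally on $x$.

**Variance.** Take the linear loss $h(x)=v^\top x$, with $v\sim\mathcal N(0,I)$ independent of $x$. The true gradient is zero, so $\mathbb E\,g^2$ is the variance of an unbiased estimate. The same second moment arises for any random loss, independent of $x$, whose gradient at each point is standard normal. Expectations below use this law of $(x,v)$ unless a loss is specified.

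The optimal-transport estimator of Jankowiak and Obermeyer [2] is $g_*=v^\top Mx$, where $KM+MK=\dot K$. In an eigenbasis of $K$, its variance is the squared Bures–Wasserstein norm [4]

$$\|\dot K\|_K^2=\operatorname{tr}(MKM)=\tfrac12\langle M,\dot K\rangle=\sum_{i,j}\frac{\dot K_{ij}^2}{2(\lambda_i+\lambda_j)}.$$

No unbiased pass does better (Lemma 4). We define the *variance factor* of a pass, and its optimal worst-case value, by

$$\mathcal V(K)=\sup_{\dot K\ne0}\frac{\mathbb E\,g^2}{\|\dot K\|_K^2},\qquad V(\kappa,r,J)=\inf_{\text{unbiased passes}}\ \sup_{N,\ I\preceq K\preceq\kappa I}\mathcal V(K).$$

The passes in the infimum have budget $(r,J)$ and know $\kappa$. When $g=v^\top u$ is linear in $v$, we have $\mathbb E\,g^2=\mathbb E\|u\|^2$, which is the kinetic energy minimized in [2]. In that case every $L$-Lipschitz loss has gradient variance at most $L^2\mathcal V(K)\|\dot K\|_K^2$.

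**Bias.** A pass has *relative bias* $\beta$ if, for all symmetric $H$ and $\dot K$,

$$\big|\mathbb E[g\,v^\top Hx]-\tfrac12\langle H,\dot K\rangle\big|\le\beta\,\|\dot K\|_K\sqrt{\operatorname{tr}(HKH)}.\tag{1}$$

For a pass that is linear in $v$, the left side is its bias on the loss $\frac12x^\top Hx$. Unbiased passes of finite variance have $\beta=0$ (Lemma 4). The pass that returns zero has $\beta=1$.

## 3 Optimal Backward Passes via Telescoping Filters

### 3.1 An Exactly Unbiased Estimator

Fix scalar functions $p_0=1,\ p_1,\dots,p_n,\ p_{n+1}=0$, and set $w=K^{-1}x$. Define

$$\hat G=\sum_{k=0}^n\operatorname{sym}\Big(\Big[\tfrac12(p_k+p_{k+1})(K)\,v\Big]\Big[(p_k-p_{k+1})(K)\,w\Big]^\top\Big).\tag{2}$$

**Property 1.** *For any filters $p_1,\dots,p_n$ that do not depend on $(x,v)$, the pass (2) is unbiased.*

The filters therefore affect only the variance. The choice $p_k(\lambda)=t_k/(\lambda+t_k)$ uses shifted solves, as CIQ does. Polynomial filters of degree at most $J$ need $J$ MVMs starting from $v$, and another $J$ starting from $w$ that can be done in the forward pass. CIQ already provides $w$, since it forms $K^{1/2}b$ by multiplying $K^{-1/2}b$ by $K$.

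We use low-pass filters with geometrically decreasing cutoffs. To meet a budget of $r$ terms, we sample terms of (2) at random and reweight them.

### 3.2 The Optimal Trade-off

**Theorem 1.** *For $\kappa\ge2$, $r\ge1$ and $J\ge0$,*

$$\max\Big\{1,\ \frac{c\log\kappa}{r},\ \frac{\kappa}{4(2J+1)^2}\Big\}\ \le\ V(\kappa,r,J)\ \le\ C\Big(1+\frac{\log\kappa}{r}+\frac{\kappa}{(J+1)^2}\Big).$$

*If $r\ge2$ and $\kappa/(J+1)^4\to\infty$, then $V(\kappa,r,J)=(1+o(1))\,\kappa/(4(2J+1)^2)$. For passes with relative bias $\beta<1$, the lower bound holds after multiplication by $(1-\beta)^2$.*

The two obstructions are different. Unbiasedness forces the estimator to account for every scale of the spectrum, and one outer product can serve only a bounded number of scales at low variance. It also forces the estimator to transmit the part of $v$ in the lowest eigenspace, and $J$ MVMs cannot separate that part from eigenvalues up to about $\kappa/J^2$. The proof is in Appx. C.

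### 3.3 Bounds for Every Covariance

Let $S(K)$ be the number of intervals $[2^k,2^{k+1})$, $k\in\mathbb Z$, that contain an eigenvalue of $K$.

Our lower bounds on $r$ hold in a larger class. An *$r$-query estimator* knows $K$, $x$ and $v$, makes $r$ adaptive products with $\dot K$, and returns any scalar $g$. Unbiasedness, bias and $\mathcal V(K)$ are defined direction by direction as before. Every pass with $r$ outer products is an $r$-query estimator.

**Theorem 2.** *Let $K\succ0$ and $r\ge1$. Every unbiased $r$-query estimator has $\mathcal V(K)\ge\max\{1,\,cS(K)/r\}$. Some unbiased pass with budget $(r,\infty)$ has $\mathcal V(K)\le2\max\{1,\,S(K)/r\}$.*

The power-law and exponential spectra benchmarked in [1] have $S(K)\asymp\log\kappa$. The term $(\log\kappa)/r$ is therefore unavoidable on each of those matrices. The proof is in Appx. D.

### 3.4 Approaching the Minimum Variance

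Let $\mathcal K(k)$ be the complete elliptic integral of the first kind, and let $\mathcal K'(k)=\mathcal K(\sqrt{1-k^2})$. Set

$$\ell=\frac\pi2\,\frac{\mathcal K'(1/\kappa)}{\mathcal K(1/\kappa)},\qquad\text{which satisfies}\qquad\log\kappa<\ell<\log(4\kappa).$$

**Theorem 3.** *Uniformly in $\kappa\ge2$ and $r\ge1$,*

$$V(\kappa,r,\infty)-1\ \asymp\ \frac1{\exp(2\pi^2r/\ell)-1}.$$

*The lower bound also holds for unbiased $r$-query estimators.*

For $0<\delta\le1$, a variance factor of $1+\delta$ thus takes $\frac{\ell}{2\pi^2}\log(1/\delta)+O(\ell)$ outer products, and the leading constant is exact. The proof is in Appx. E.

### 3.5 Related Work

The closest work is [2], which derives $g_*$ and computes it with dense linear algebra. Jankowiak and Karaletsos [5] tune cheaper families of transport fields. The case $n=0$ of (2) is the first-order Stein estimator [6]. We know of no earlier lower bound on variance in terms of the rank or the MVM cost of a Gaussian backward pass.

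Krylov methods for derivatives of a prescribed matrix function appear in [7, 8]. Randomized truncation removes the bias of iterative solvers in [9]. Benzing et al. [10] find the best unbiased low-rank approximation of a prescribed matrix. In our problem even the conditional mean of $\hat G$ is free to vary. Query complexity results for Gaussian sampling and linear systems [11–13] concern the forward computation.

Several of our tools are borrowed. The splitting in (2) is modeled on Bony's paraproduct [14]. Lemma 4 is a Cramér–Rao argument. Lemma 5 uses Gaussian conditioning as in [15], and Lemma 6 is a form of the Krylov reduction of Chewi et al. [11]. Theorem 3 uses low-rank ADI [16] and Zolotarev's rational functions [17, 18]. Oseledets [19] gives related lower bounds for separable approximation of $1/(\lambda+\mu)$.

## 4 Comparing Backward Passes

The table lists worst-case variance factors, which follow from Lemma 1 and Theorem 1.

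| Backward pass | Outer products | Backward MVMs | Variance factor |
|---|---|---|---|
| Stein [6] | $1$ | $0$ | $(\kappa+1)^2/(4\kappa)$ |
| CIQ at accuracy $\varepsilon$ [1] | $O(\log\kappa\log\frac1\varepsilon)$ | $O(\sqrt\kappa\log\frac\kappa\varepsilon)$ | $2(\kappa+1)/(\sqrt\kappa+1)^2$ in the exact limit |
| Optimal transport [2] | up to $N$ | dense computation | $1$ |
| Eq. (2) | $O(\log\kappa)$ | $O(\sqrt\kappa)$ | $O(1)$ |
| One random term of (2) | $1$ | $O(\sqrt\kappa)$ | $\Theta(\log\kappa)$ |

**The effect of preconditioning.** With a preconditioner $P$, the sampler of [1] uses the rotated root $P^{1/2}(P^{-1/2}KP^{-1/2})^{1/2}$. Hold $P$ fixed and differentiate at the ideal point $P=K$. The sample then moves with velocity $\frac12\dot KK^{-1}x$, which gives the Stein estimator. An ideal preconditioner thus reduces the gradient to one outer product, but raises the variance factor from below $2$ to about $\kappa/4$. Theorem 2 shows that some loss is unavoidable for every rotation. Theorem 1 shows that it need only be logarithmic.

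## 5 Discussion

For sampling, the backward pass of [1] can be made exactly unbiased at a cost that does not depend on an accuracy parameter. What remains, $\log\kappa$ outer products and $\sqrt\kappa$ MVMs, is necessary in the worst case for a bounded variance factor.

**Scope.** The results concern one exact sample, one gradient evaluation, and budgets that hold on every run. Errors in the forward sample are a separate source of bias. We do not address deterministic whitening, where the derivative of one particular root is required. The lower bound on $J$ uses large dimension and assumes that no preconditioner is supplied. The lower bounds on $r$ allow full knowledge of $K$.

**Implementation.** Property 1 needs filters that are fixed in advance. Truncated MINRES does not qualify, because its polynomial depends on the right-hand side. We have not optimized the universal constants or run experiments.

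---

## Appendix A: Multipliers and Filters

**Lemma 1.** *Let $m(\lambda,\mu)=\sum_{q\le r}a_q(\lambda)b_q(\mu)$ be drawn from a finite set of functions, independently of $(x,v)$. Suppose that for all eigenvalues $\lambda,\mu$ of $K$,*

$$\mathbb E[\mu\,m(\lambda,\mu)+\lambda\,m(\mu,\lambda)]=1.\tag{3}$$

*Then $\hat G=\sum_q\operatorname{sym}\big(a_q(K)v\,(b_q(K)x)^\top\big)$ is unbiased. With $e(\lambda,\mu)=m(\lambda,\mu)-1/(\lambda+\mu)$, and maxima taken over eigenvalues,*

$$\begin{aligned}\mathcal V(K)&=\max_{\lambda,\mu}\,(\lambda+\mu)\,\mathbb E[\mu\,m(\lambda,\mu)^2+\lambda\,m(\mu,\lambda)^2]\\&=1+\max_{\lambda,\mu}\,(\lambda+\mu)\,\mathbb E[\mu\,e(\lambda,\mu)^2+\lambda\,e(\mu,\lambda)^2].\end{aligned}\tag{4}$$

*Proof.* In an eigenbasis, $g=v^\top Lx$ with $L_{ij}=m(\lambda_i,\lambda_j)\dot K_{ij}$. Gaussian integration by parts gives

$$\mathbb E[\nabla h(x)^\top Lx]=\tfrac12\big\langle\mathbb E\,\nabla^2h,\ \mathbb E[LK+KL^\top]\big\rangle,$$

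and (3) says that $\mathbb E[LK+KL^\top]=\dot K$. This proves unbiasedness.

Next, $\mathbb E\,g^2=\sum_{i,j}\dot K_{ij}^2\lambda_j\,\mathbb E\,m(\lambda_i,\lambda_j)^2$. Symmetrize in $i,j$ and compare with $\|\dot K\|_K^2$ term by term to get the first line of (4). The second follows by expanding the squares and using (3). ∎

*Proof of Property 1.* The multiplier of (2) is $\sum_km_k$, where

$$m_k(\lambda,\mu)=\frac{(p_k+p_{k+1})(\lambda)\,(p_k-p_{k+1})(\mu)}{2\mu}.$$

We have $\mu\,m_k(\lambda,\mu)+\lambda\,m_k(\mu,\lambda)=p_k(\lambda)p_k(\mu)-p_{k+1}(\lambda)p_{k+1}(\mu)$. The sum over $k$ telescopes to $1$. ∎

**Lemma 2.** *Let $\tau=\kappa/(2J+1)^2$, and define*

$$F_J(\kappa\sin^2\theta)=\frac{\sin((2J+1)\theta)}{(2J+1)\sin\theta}.$$

*Then $F_J$ is a polynomial of degree $J$, and on $(0,\kappa]$,*

$$|F_J(\lambda)|\le\min\{1,\sqrt{\tau/\lambda}\},\qquad|1-F_J(\lambda)|\le\lambda/\tau.\tag{5}$$

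*If $\tau>1$, there are points $1<s_0<\dots<s_J\le\kappa$ such that every polynomial $p$ of degree at most $J$ satisfies*

$$|p(1)|\le\max_j\sqrt{s_j/\tau}\,|p(s_j)|.\tag{6}$$

*Proof.* The function $F_J$ is the average of $\cos2k\theta$ over $|k|\le J$, so it has degree $J$ and modulus at most $1$. The bound $\sqrt{\tau/\lambda}$ is immediate from the definition. The last bound in (5) follows from $1-\cos2k\theta\le2k^2\sin^2\theta$.

Take $s_j=\kappa\sin^2\frac{(2j+1)\pi}{2(2J+1)}$. Then $s_0\ge\tau$ and $F_J(s_j)=(-1)^j\sqrt{\tau/s_j}$. Since $1<s_0$, the Lagrange basis polynomials $L_j$ for these nodes have sign $(-1)^j$ at $1$. Hence $\sum_j|L_j(1)|\sqrt{\tau/s_j}=F_J(1)\le1$, which gives (6). ∎

**Lemma 3.** *Let $\tau_k=\kappa/9^k$. Suppose that for $0\le k\le n$, the filter $p_k$ satisfies (5) on $[1,\kappa]$ with $\tau=\tau_k$. For every $r\ge1$, sampling $r$ terms of (2) gives an unbiased pass with $\mathcal V(K)\le C(1+n/r+\tau_n)$ whenever $I\preceq K\preceq\kappa I$. The full sum has $\mathcal V(K)\le C(1+\tau_n)$.*

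*Proof.* Fix $\lambda,\mu\in[1,\kappa]$ and put $\omega_k=\sqrt{(\lambda+\mu)\mu}\,|m_k(\lambda,\mu)|$. By (5),

$$\omega_k\le\big(1+\sqrt{\tau_k/\mu}\big)\,|p_k(\mu)-p_{k+1}(\mu)|.$$

In particular $\omega_n\le1+\sqrt{\tau_n}$.

For $k<n$, the last factor is at most $\min\{10\mu/\tau_k,\,2\sqrt{\tau_k/\mu}\}$. So $\omega_k\le20\sqrt{\mu/\tau_k}$ when $\mu\le\tau_k$, and $\omega_k\le4\sqrt{\tau_k/\mu}$ otherwise. Summing the two geometric series gives $\sum_{k<n}\omega_k\le36$. By (4), this proves the claim for the full sum, and also the case $n=0$.

For $n\ge1$, draw $r$ independent indices with probabilities $\pi_n=1/2$ and $\pi_k=1/(2n)$ for $k<n$. Let $m$ be the average of the corresponding functions $m_k/\pi_k$. Then (3) holds, and

$$(\lambda+\mu)\mu\,\mathbb E\,m(\lambda,\mu)^2\le\Big(\sum_k\omega_k\Big)^2+\frac1r\sum_k\frac{\omega_k^2}{\pi_k}\le C\Big(1+\tau_n+\frac nr\Big).$$

Now apply (4). ∎

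## Appendix B: Tools for the Lower Bounds

**Lemma 4.** *Let $g$ be unbiased with $\mathbb E\,g^2<\infty$. Let $f$ be a loss, and let $\phi$ be smooth and bounded with bounded gradient. Then*

$$\mathbb E\big[g\,(\phi(v)v-\nabla\phi(v))^\top\nabla f(x)\big]=\tfrac12\,\mathbb E\phi(v)\ \langle\mathbb E\,\nabla^2f,\dot K\rangle.\tag{7}$$

*In particular, (1) holds with $\beta=0$, and*

$$\mathbb E\,g^2=\|\dot K\|_K^2+\mathbb E(g-g_*)^2.\tag{8}$$

*Proof.* Apply unbiasedness to the loss $a^\top x+\eta f(x)$. Multiply by $\phi(a)$, average over $a\sim\mathcal N(0,I)$, and substitute $v=a+\eta\nabla f(x)$. This gives

$$\mathbb E\Big[g\ \phi(v-\eta\nabla f)\,e^{\eta v^\top\nabla f-\eta^2\|\nabla f\|^2/2}\Big]=\tfrac\eta2\,\mathbb E\phi(v)\,\langle\mathbb E\,\nabla^2f,\dot K\rangle.$$

The gradient $\nabla f$ grows at most linearly. For small $|\eta|$, the factor multiplying $g$ and its $\eta$-derivative are therefore dominated by a fixed square-integrable function. This justifies both the use of Fubini's theorem and differentiation at $\eta=0$, which yields (7).

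Taking $\phi=1$ and $f=\frac12x^\top Hx$ gives (1) with $\beta=0$. The choice $H=M$ gives $\mathbb E[gg_*]=\mathbb E\,g_*^2$, and (8) follows. ∎

Below, $W$ is a standard Gaussian element of the space of symmetric matrices with the Frobenius inner product. Its diagonal entries have variance $1$ and its other entries have variance $1/2$.

**Lemma 5.** *Let $g$ be computed from $r$ adaptive products with $W$ and from side information independent of $W$. Let $\Gamma$ be a symmetric matrix determined by the side information. Assume both are square-integrable. Let $\Pi$ project onto the orthogonal complement of the queries. Then*

$$\mathbb E(g-\langle\Gamma,W\rangle)^2\ge\mathbb E\|\Pi\Gamma\Pi\|_F^2,\qquad\big(\mathbb E[g\langle\Gamma,W\rangle]\big)^2\le2r\,\mathbb E\,g^2\ \mathbb E\|\Gamma\|_2^2.$$

*Proof.* A product $Wq$ reveals the orthogonal projection of $W$ onto $\{\operatorname{sym}(qa^\top):a\}$. The orthogonal complement of all the revealed subspaces is $\{\Pi X\Pi:X=X^\top\}$. By induction on the queries, $\Pi W\Pi$ is standard Gaussian on this space, conditionally on the transcript and the side information.

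The conditional variance of $\langle\Gamma,W\rangle$ is thus $\|\Pi\Gamma\Pi\|_F^2$, which proves the first inequality. Its conditional mean has second moment

$$\mathbb E\big[\|\Gamma\|_F^2-\|\Pi\Gamma\Pi\|_F^2\big]=\mathbb E\big[\|(I-\Pi)\Gamma\|_F^2+\|\Pi\Gamma(I-\Pi)\|_F^2\big]\le2r\,\mathbb E\|\Gamma\|_2^2.$$

Cauchy–Schwarz gives the second inequality. ∎

**Lemma 6.** *Let $\Lambda$ be a fixed symmetric matrix, let $U$ be Haar orthogonal, and let $v$ be an independent standard normal vector. Suppose that an algorithm receives $v$, makes $J$ adaptive products with $U\Lambda U^\top$, and outputs $y$. On an extended probability space, there are independent standard normal vectors $\gamma_0=U^\top v,\gamma_1,\dots,\gamma_{J+1}$ and random polynomials $q_i$ of degree at most $J$ such that*

$$U^\top y=\sum_iq_i(\Lambda)\gamma_i.$$

*Proof.* Let $\mathcal E$ be the span of $v$ and of the queries and answers so far. Reveal the restriction of $U^\top$ to $\mathcal E$. We maintain the invariant that, conditionally on everything revealed, $U^\top$ is a uniformly random isometry from $\mathcal E^\perp$ onto $(U^\top\mathcal E)^\perp$. By invariance of Haar measure, this is preserved when we reveal $U$ or $U^\top$ on one more vector determined by the past.

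Suppose that query $i$ has a nonzero component orthogonal to $\mathcal E$. After normalization, its image under $U^\top$ is uniform on the unit sphere of $(U^\top\mathcal E)^\perp$. We can realize this image as the normalized projection of a fresh standard normal vector $\gamma_i$. If the component is zero, draw $\gamma_i$ anyway.

In the coordinates given by $U^\top$, the query lies in $U^\top\mathcal E+\operatorname{span}(\gamma_i)$, and the answer is $\Lambda$ times the query. After $t$ answers, therefore, $U^\top\mathcal E\subseteq\operatorname{span}\{\Lambda^k\gamma_i:k,i\le t\}$. Treat $y$ as a last query that is not answered. ∎

For distinct positive numbers $\lambda_1,\dots,\lambda_n$, define

$$A_{ij}=\frac{\lambda_i^{1/4}\lambda_j^{3/4}}{\lambda_i+\lambda_j}.$$

Then $A_{ii}=1/2$ and $A_{ij}\le\min\{\lambda_i/\lambda_j,\lambda_j/\lambda_i\}^{1/4}$. If each dyadic interval contains at most $d$ of the points, all row and column sums of $A$ are at most $Cd$. Hence

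$$\|A\|_2\le Cd,\qquad n/4\le\|A\|_F^2\le Cnd.\tag{9}$$

**Lemma 7.** *Suppose that an $r$-query estimator has $\mathcal V(K)\le V$ on $K=\operatorname{diag}(\lambda_1,\dots,\lambda_n)\otimes I_\nu$ for every $\nu$.*

*(a) If it has relative bias $\beta<1$, then $V\ge(1-\beta)^2\|A\|_F^2/(4r\|A\|_2^2)$.*

*(b) If it is unbiased and $n>r$, then $V-1\ge(n-r)\,\sigma_{\min}(A)^2/\|A\|_F^2$.*

*Proof.* Take $\dot K=K^{1/4}WK^{1/4}$, so that a product with $\dot K$ amounts to a product with $W$. Let $Y$ and $Z$ be the $N\times n$ matrices whose $i$th columns are the components of $v$ and $K^{-1/2}x$ in the $i$th eigenspace. Then

$$g_*=\langle\Gamma,W\rangle\quad\text{with}\quad\Gamma=\operatorname{sym}(YAZ^\top),\qquad\mathbb E\,g_*^2=\mathbb E\|\dot K\|_K^2=\tfrac12\nu^2\|A\|_F^2+O(\nu).$$

All limits in this proof are for $\nu\to\infty$ with $n$ fixed.

(a) Taking $H=M$ in (1) and averaging over $W$ gives $\mathbb E[gg_*]\ge(1-\beta)\mathbb E\,g_*^2$. We also have $\mathbb E\,g^2\le V\,\mathbb E\,g_*^2$, and

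$$\mathbb E\|\Gamma\|_2^2\le\|A\|_2^2\,\mathbb E\|Y\|_2^2\,\mathbb E\|Z\|_2^2=(1+o(1))\,\nu^2\|A\|_2^2.$$

The second inequality of Lemma 5 gives the claim.

(b) The Gram matrix of $[Y,Z]/\sqrt\nu$ tends to $I_{2n}$ in probability. So the nonzero eigenvalues of $2\Gamma/\nu$ tend to $\pm\sigma_1(A),\dots,\pm\sigma_n(A)$. By Cauchy interlacing, with probability tending to one, $\Pi\Gamma\Pi$ has at least $n-r$ eigenvalues of each sign with modulus at least $(1-o(1))\nu\sigma_{\min}(A)/2$. By (8) and Lemma 5,

$$(V-1)\,\mathbb E\,g_*^2\ge\mathbb E(g-g_*)^2\ge(1-o(1))\,\tfrac12\nu^2(n-r)\,\sigma_{\min}(A)^2.\qquad∎$$

## Appendix C: Proof of Theorem 1

**Upper bound.** Take $p_k=F_{(3^k-1)/2}$ and $n=\min\{\lfloor\log_3(2J+1)\rfloor,\lceil\log_9\kappa\rceil\}$. These filters have degree at most $J$, and $\tau_n\le\max\{1,\,9\kappa/(2J+1)^2\}$. Lemmas 2 and 3 give the bound.

**The sharp constant.** Take $n=1$ and $p_1=F_J$ in (2), which uses two terms. Its multiplier is

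$$m(\lambda,\mu)=\frac{F_J(\lambda)+1-F_J(\mu)}{2\mu}.$$

Let $\tau=\kappa/(2J+1)^2$ and $1\le\mu\le\lambda\le\kappa$. By (5), $|1-F_J(\mu)|\le\min\{2,\mu/\tau\}\le\sqrt{2\mu/\tau}$. Therefore

$$\sqrt{1+\lambda/\mu}\,|F_J(\lambda)|\le\sqrt{1+\tau},\qquad\sqrt{1+\lambda/\mu}\,|1-F_J(\mu)|\le2(2J+1).$$

Also $(\lambda+\mu)\lambda\,m(\mu,\lambda)^2\le9/2$. By (4),

$$\mathcal V(K)\le\tfrac14\big(\sqrt{1+\tau}+2(2J+1)\big)^2+\tfrac92.$$

This is $(1+o(1))\tau/4$ when $\kappa/(J+1)^4\to\infty$.

**The first two lower bounds.** Consider a pass with relative bias $\beta<1$ and worst-case variance factor $V<\infty$. Taking $H=M$ in (1) and applying Cauchy–Schwarz gives $V\ge(1-\beta)^2$.

Next apply Lemma 7(a) to $\lambda_i=2^{i-1}$, $1\le i\le1+\lfloor\log_2\kappa\rfloor$. By (9) with $d=1$, we get $V\ge c(1-\beta)^2(\log\kappa)/r$.

**The lower bound on MVMs.** We show that $V\ge(1-\beta)^2\tau/4$, and may assume $\tau>1$. Let $K$ have Haar-distributed eigenvectors and the eigenvalues $1,s_0,\dots,s_J$ of Lemma 2, each with multiplicity $\nu$. Expectations now include $K$. Write $x_\lambda,v_\lambda,y_\lambda$ for components in the eigenspace of $\lambda$. The pass knows $x_1$, so without further MVMs it can compute

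$$y=\hat Gx_1/\|x_1\|.$$

*Step 1: $y$ is correlated with $v_1$.* Let $H=\dot K$ run through an orthonormal basis of the symmetric matrices on the eigenspace of $1$. Each has $\|H\|_K=1/2$ and $\operatorname{tr}(HKH)=1$. Summing (1) over the $\nu(\nu+1)/2$ basis elements gives

$$\mathbb E\big[\|x_1\|\,v_1^\top y\big]=\mathbb E[v_1^\top\hat Gx_1]\ge(1-\beta)\,\nu^2/4.\tag{10}$$

*Step 2: $y$ is small at large eigenvalues.* Let $a$ and $b$ be unit eigenvectors for $s_j$ and $1$. The direction $\dot K=ab^\top+ba^\top$ has $\|\dot K\|_K^2=1/(s_j+1)$, so $\mathbb E(a^\top\hat Gb)^2\le V/(4s_j)$. Sum over orthonormal bases of the two eigenspaces. For the eigenvalue $1$, sum the variance bound over the basis of Step 1. Since $\|y_\lambda\|$ is at most the Frobenius norm of the corresponding block of $\hat G$, we get

$$\mathbb E\|y_\lambda\|^2\le\frac{V\nu^2}{4\lambda}\qquad\text{for every eigenvalue }\lambda.\tag{11}$$

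*Step 3: $y$ defines a polynomial.* Condition on all the vectors $x_\lambda$. They determine every $f(K)x$, and they span a subspace $\mathcal X$ on which $K$ is known. On $\mathcal X^\perp$, the matrix $K$ has Haar-distributed eigenvectors and multiplicities $\nu-1$. The component of $v$ in $\mathcal X$ acts as an independent seed.

Apply Lemma 6 on $\mathcal X^\perp$. In eigenvector coordinates, the projection of $y_\lambda$ onto $\mathcal X^\perp$ takes the form $\sqrt\nu\,R_\lambda\mathbf q(\lambda)$. Here $\mathbf q=(q_0,\dots,q_{J+1})^\top$ is a random vector of polynomials of degree at most $J$. Each $R_\lambda$ is a $(\nu-1)\times(J+2)$ standard Gaussian matrix whose first column represents the projection of $v_\lambda$.

Fix $\delta\in(0,1/2)$. Let $\Omega$ be the event that $\|R_\lambda^\top R_\lambda/\nu-I\|_2\le\delta$ for all $\lambda$ and that $|\|x_1\|^2/\nu-1|\le\delta$. Then $\mathbb P(\Omega)\to1$ as $\nu\to\infty$. On $\Omega$,

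$$\|\mathbf q(\lambda)\|\le\frac{\|y_\lambda\|}{\nu\sqrt{1-\delta}}.\tag{12}$$

By (11) and (12), $p=\mathbb E[\mathbf 1_\Omega\,q_0]$ is a well-defined polynomial of degree at most $J$, and

$$|p(s_j)|\le\sqrt{\frac{V}{4s_j(1-\delta)}}.\tag{13}$$

*Step 4: the value at $1$.* Divide the left side of (10) by $\nu^2$ and split it into three parts.

- The contribution of $\Omega^c$ is $O(\sqrt V\,\mathbb P(\Omega^c)^{1/4})$, by (11) and Hölder's inequality.
- The component of $v_1$ along $x_1$ is a single standard normal variable. By (11), it contributes $O(\sqrt{V/\nu})$.
- On $\Omega$, the remaining integrand is $\nu^{-3/2}\|x_1\|$ times the first entry of $R_1^\top R_1\mathbf q(1)$. This equals $q_0(1)+O(\delta)\|\mathbf q(1)\|$.

Using (11) and (12) once more, we conclude that $p(1)\ge(1-\beta)/4-O(\delta\sqrt V)-o(1)$.

On the other hand, (6) and (13) give $p(1)\le\sqrt{V/(4\tau(1-\delta))}$. Let $\nu\to\infty$ and then $\delta\to0$. This yields $V\ge(1-\beta)^2\tau/4$. ∎

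## Appendix D: Proof of Theorem 2

Write $S=S(K)$.

**Upper bound.** List the occupied dyadic intervals from highest to lowest as $I_0,\dots,I_{S-1}$. In (2), let $p_k$ be the indicator of $I_k\cup\dots\cup I_{S-1}$. The multiplier $m(\lambda,\mu)$ equals $1/\mu$ if $\lambda$ lies in a lower interval than $\mu$. It equals $1/(2\mu)$ if they share an interval, and $0$ otherwise.

The expression maximized in the first line of (4) is then at most $2$ for different intervals. For a shared interval it is $(\lambda+\mu)^2/(4\lambda\mu)\le9/8$. This settles the case $r\ge S$.

If $r<S$, keep a uniformly random set of $r$ terms and multiply them by $S/r$. At each pair $(\lambda,\mu)$ at most one term is nonzero, so second moments grow by exactly $S/r$.

**Lower bound.** Assume $\mathcal V(K)<\infty$. By (8), $\mathcal V(K)\ge1$. Choose one eigenvalue $\lambda_i$ and one eigenvector from each occupied interval. On the span of these eigenvectors set $\dot K_{ij}=(\lambda_i\lambda_j)^{1/4}W_{ij}$, with $W$ of size $S$, and let $\dot K$ vanish elsewhere. By (9),

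$$\mathbb E\,g^2\le\mathcal V(K)\,\mathbb E\|\dot K\|_K^2\le\mathcal V(K)\,\|A\|_F^2\le C\,S\,\mathcal V(K).$$

Let $x_i$ and $v_i$ be the coordinates along the $i$th chosen eigenvector. Put $z_i=x_i/\sqrt{\lambda_i}$ and $\psi(t)=\sqrt{1+t^2}$. Apply (7) with $f(x)=\sqrt{\lambda_i}\,\psi(z_i)$ and $\phi(v)=1/\psi(v_i)$. We obtain

$$\mathbb E[g\,\xi_i\mid W]=c_0W_{ii},\qquad\xi_i=\Big(\frac{v_i}{\psi(v_i)}+\frac{v_i}{\psi(v_i)^3}\Big)\psi'(z_i).$$

Here $c_0=\frac12\mathbb E[1/\psi(v_i)]\,\mathbb E\,\psi''(z_i)>0$ is universal, and $|\xi_i|\le2$.

Multiply by $W_{ii}$ and sum over $i$. With $\Gamma=\operatorname{diag}(\xi_1,\dots,\xi_S)$, this gives $\mathbb E[g\langle\Gamma,W\rangle]=c_0S$. By Lemma 5,

$$c_0^2S^2\le8r\,\mathbb E\,g^2\le C\,r\,S\,\mathcal V(K).\qquad∎$$

## Appendix E: Proof of Theorem 3

We use Zolotarev's classical solution [17, Ch. 9; 18, Sec. 3]. Let $Z_n$ be the least value of $\max_{[1,\kappa]}B^2$ over the functions

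$$B(\lambda)=\prod_{i=1}^n\frac{\lambda-\lambda_i}{\lambda+\lambda_i},\qquad\lambda_i>0.$$

Then

$$e^{-\pi^2n/\ell}\le Z_n\le4e^{-\pi^2n/\ell}.\tag{14}$$

Define

$$u(\lambda)=\int_1^\lambda\frac{ds}{s\sqrt{(1-s^{-2})(1-s^2/\kappa^2)}},\qquad T=u(\kappa)=\mathcal K'(1/\kappa).$$

For $n\ge1$, the optimal zeros satisfy $u(\lambda_i)=(2i-1)T/(2n)$, and on $[1,\kappa]$,

$$B(\lambda)=\pm\sqrt{Z_n}\ \operatorname{cd}\big(2n\,\mathcal K(Z_n)\,u(\lambda)/T\big),\tag{15}$$

where $\operatorname{cd}$ is the Jacobi elliptic function of modulus $Z_n$. For $\kappa\ge2$ we have $\ell\le T\le2\ell$ and $\ell\asymp\log\kappa$.

The expression in the theorem is of order $\ell/r$ when $r\le\ell$, and of order $e^{-2\pi^2r/\ell}$ when $r>\ell$.

**Upper bound.** For $r\le\ell$, use Theorem 2 with $S(K)\le1+\log_2\kappa$.

For $r>\ell$, let $m$ be the multiplier of Theorem 2 with $\lceil\ell\rceil$ terms. Its variance factor is at most $C$. Let $B$ be optimal of degree $n=r-\lceil\ell\rceil$, and set

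$$\tilde m(\lambda,\mu)=\frac{1-B(\lambda)B(\mu)}{\lambda+\mu}+B(\lambda)B(\mu)\,m(\lambda,\mu).$$

The first summand is a sum of $n$ separable terms. To see this, telescope over the factors of $B$ using

$$1-\frac{\lambda-t}{\lambda+t}\cdot\frac{\mu-t}{\mu+t}=\frac{2t(\lambda+\mu)}{(\lambda+t)(\mu+t)}.$$

So $\tilde m$ has at most $r$ terms. It satisfies (3), and its error function is $\tilde e=B(\lambda)B(\mu)\,e$. By (4) and (14),

$$\mathcal V(K)-1\le CZ_n^2\le Ce^{-2\pi^2r/\ell}.$$

**Lower bound.** Let $V$ be the worst-case variance factor of an unbiased $r$-query estimator. Put $n=r+\lceil\ell\rceil$, and let $\lambda_1,\dots,\lambda_n$ be the optimal zeros. We bound the quantities in Lemma 7(b).

First we count zeros in a dyadic interval. At every $s\in[1,\kappa]$, one of the factors $1-s^{-2}$ and $1-s^2/\kappa^2$ is at least $1-1/\kappa\ge1/2$. Hence $u$ increases by at most $2\sqrt2\operatorname{arccosh}2<4$ across any dyadic interval. The zeros have spacing $T/n$ in $u$, so (9) holds with

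$$d\le1+4n/T\le5n/\ell.$$

Next we bound the smallest singular value. Put

$$\rho_i=\prod_{k\ne i}\frac{\lambda_i-\lambda_k}{\lambda_i+\lambda_k}=2\lambda_iB'(\lambda_i).$$

The Cauchy matrix with entries $1/(\lambda_i+\lambda_j)$ has an inverse with entries $4\lambda_i\lambda_j/((\lambda_i+\lambda_j)\rho_i\rho_j)$. Consequently $(A^{-1})_{ij}=4A_{ij}/(\rho_i\rho_j)$, and

$$\sigma_{\min}(A)\ge\frac{\min_i\rho_i^2}{4\|A\|_2}.$$

Differentiate (15). At a zero of $\operatorname{cd}$ its derivative has modulus one. Also $\mathcal K(Z_n)\ge\pi/2$ and $u'(\lambda)\ge1/\lambda$. Therefore $|\rho_i|\ge2\pi n\sqrt{Z_n}/T$. Together with (9), this gives

$$\sigma_{\min}(A)\ge cZ_n\,n/\ell,\qquad\|A\|_F^2\le Cn^2/\ell.$$

By Lemma 7(b) and (14),

$$V-1\ge c\,\frac{n-r}{\ell}\,Z_n^2\ge c\,e^{-2\pi^2r/\ell}.$$

This proves the claim for $r>\ell$.

For $r\le\ell$, the same inequality shows that $V-1\ge c$, and hence $V-1\ge cV$. Lemma 7(a), applied as in Appx. C, gives $V\ge c\ell/r$. Thus $V-1\ge c\ell/r$. ∎
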